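# Estimating trans-ancestry genetic correlation when the causal variants are not genotyped

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the correlation of *causal* effects between two populations can be estimated from genome-wide association studies (GWAS) that miss most variants. We show that it can if the genotyped variants are chosen at random. The effects may be any fixed polygenic vectors, the two linkage disequilibrium (LD) matrices may be unknown and different, and no individual is sequenced. The same estimator recovers whole-genome heritability, including the part that the array does not tag. Let $q$ be the genotyped fraction, and let $N$ be an effective size set by the number of LD blocks and the smaller GWAS. Consistent estimation is possible exactly when $q=N^{-o(1)}$, and we determine the sharp error exponent as $q\to0$. For fixed $q$ and large samples, the parametric rate has a phase transition at $q=\rho^2$, where $\rho$ is the largest correlation permitted between two disjoint sets of variants. When perfect LD is allowed, we obtain the minimax rates for heritability and for the LD-adjusted genetic correlation.

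**Keywords.** GWAS; Minimax rate; Missing heritability; Trans-ancestry genetic correlation; Untyped variants.

## 1 Introduction

Genetic findings from one population often transfer poorly to another. The causal effects may differ between the populations. Alternatively, the effects may be the same while the genotyped markers tag them differently, because LD varies with ancestry. Trans-ancestry genetic correlation (Brown et al., 2016) is meant to measure the first explanation. Zhao, Yang and Zhu (2022) developed an estimator of it for a large GWAS paired with a small one. Using 461,488 genotyped variants in the UK Biobank, they reported an average of 0.809 between White and Asian participants. Their model places every causal variant on the array. When this fails, a value below one can arise from tagging alone.

Moving from markers to causal variants raises two difficulties. First, the causal variants are omitted covariates, and the omitted-variable bias is specific to each population. The high-dimensional theory of heritability, genetic correlation and related functionals concerns the regression on the observed covariates (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Guo et al., 2019; Hou et al., 2019; Xue and Zhao, 2023; Lu, 2026). Second, the available corrections for tagging rely on a model for the effects. Yang et al. (2010) adjust heritability by assuming that causal variants resemble the markers. Galinsky et al. (2019), the closest work to ours, use a random-effects model to express the ratio of the marker correlation to the causal correlation in terms of LD. Estimators based on such models can be biased when effects depend on LD (Speed et al., 2012; Gal, Sankararaman and Rosset, 2026; Wang and Lin, 2026).

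We replace the model for the effects by randomization of the array. Each variant is genotyped with probability $q$, and nothing is observed about the others. We construct estimators of the causal-effect correlation and of whole-genome heritability that are consistent uniformly over fixed effects and LD matrices. They can be consistent even when the array explains a vanishing share of the heritability. We then prove that their thresholds for consistency and for the parametric rate cannot be improved. To our knowledge, it was not previously known that these parameters can be estimated in this setting.

Several ideas are borrowed. Altonji, Elder and Taber (2005) viewed observed covariates as a random subset of all covariates for sensitivity analysis. Inverse-probability weighting of sampled subgraphs goes back to Horvitz and Thompson (1952) and Frank (1978); see also Khetan and Oh (2019) and Klusowski and Wu (2020). Kong and Valiant (2018) combined polynomial approximation of an inverse covariance matrix with unbiased moment estimates. Related transitions occur for unseen species (Good and Toulmin, 1956) and population recovery (Polyanskiy, Suresh and Wu, 2017). Our main technical contributions are a dimension-free inequality for matrix polynomials estimated from a random principal submatrix, and a family of LD matrices showing that the threshold it gives is sharp.

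Section 2 sets out the model. Section 3 constructs the estimators. Section 4 determines how dense the array must be, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Modeling framework

### 2.1 Model, array design and assumptions

The genome contains $P$ variants. Two independent studies sample individuals i.i.d. from their populations:

- Population-I GWAS: $n$ copies of $(\mathbf x,y)\in\mathbb R^P\times\mathbb R$;
- Population-II GWAS: $n_z\le n$ copies of $(\mathbf z,y_z)\in\mathbb R^P\times\mathbb R$.

All variables have mean zero, both traits have variance one, and
$$y=\mathbf x^T\beta+\epsilon,\qquad y_z=\mathbf z^T\alpha+\epsilon_z,$$
with errors uncorrelated with the genotypes. Write $\Sigma_X,\Sigma_Z$ for the genotype covariance matrices. The marginal effects are $\gamma_X=\Sigma_X\beta$ and $\gamma_Z=\Sigma_Z\alpha$. Fix $0\le c<C$ and a constant $K$ that is sufficiently large in terms of $c$ and $C$.

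**Condition 1 (genotypes).**

(a) Both $\Sigma_X$ and $\Sigma_Z$ are block diagonal for a common partition into $L$ blocks. Each block has at most $b\le KL$ variants.

(b) The eigenvalues of both matrices lie in $[c,C]$.

(c) For every unit vector $u$, the fourth moments of $u^T\mathbf x$, $u^T\mathbf z$, $y$ and $y_z$ are at most $K$.

Zhao, Yang and Zhu (2022) use eigenvalue bounds in their theory and common LD blocks in their implementation. Here the two matrices may be unrelated within a block, and their diagonals need not equal one. We take $c>0$ except in Section 4.3.

**Condition 2 (effects).** The vectors $\beta,\alpha$ are deterministic. Their restrictions to each block $\ell$ satisfy $\|\beta_\ell\|^2,\|\alpha_\ell\|^2\le K/L$. In addition, $\beta^T\Sigma_X\beta$ and $\alpha^T\Sigma_Z\alpha$ are at least $1/K$.

Thus the traits are heritable and no block dominates. The locations, signs and sizes of the effects may otherwise depend on LD in any way.

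**Condition 3 (array).** The genotyped set is $S=\{j:\xi_j=1\}$. The $\xi_j$ are i.i.d. Bernoulli variables with known mean $q\in(0,1)$, independent of the individuals. We observe the traits, the genotypes at $S$, and the block of each variant in $S$. The number of untyped variants is unknown.

Independent inclusion with known unequal probabilities $q_j\ge q$ reduces to this design by keeping each typed variant with probability $q/q_j$. A standard array with a random supplement is therefore covered. Some assumption on the array is necessary, since a fixed array says nothing about an untyped variant that is uncorrelated with all markers.

### 2.2 Causal and marker-based parameters

The whole-genome heritabilities are $h_\beta^2=\beta^T\Sigma_X\beta$ and $h_\alpha^2=\alpha^T\Sigma_Z\alpha$. We study both correlations considered by Zhao, Yang and Zhu (2022), now taken over all $P$ variants:
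$$\varphi=\frac{\beta^T\alpha}{\|\beta\|\,\|\alpha\|},\qquad \varphi^*=\frac{\beta^T\Sigma_X^{1/2}\Sigma_Z^{1/2}\alpha}{h_\beta h_\alpha}.$$

Randomization alone does not make the marker-based parameters equal to these. Suppose that each block has two standardized variants, with correlation $r$ in Population I and zero in Population II. Let $\alpha=\beta$ put a common effect on the first variant of every block. Then $\varphi=1$. The correlation between the two vectors of population regression coefficients on the typed variants converges instead to $\{1+(1-q)r^2\}^{-1/2}$.

For $\psi\in\{\varphi,\varphi^*,h_\alpha^2\}$, define the minimax risk
$$\mathcal R(\psi)=\inf_{\widehat\psi}\ \sup\ \mathrm E|\widehat\psi-\psi|.$$
The supremum is over all models satisfying Conditions 1 and 2, and the expectation includes the draw of the array. The results involve four quantities:
$$N=\min\Big\{L,\frac{n_z^2}{Lb}\Big\},\qquad \rho=\frac{C-c}{C+c},\qquad \lambda=\frac{\sqrt C-\sqrt c}{\sqrt C+\sqrt c},\qquad R=\frac{1+\sqrt{1-q}}{\sqrt q}.$$
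We assume $N\ge1$. By Wielandt's inequality, $\rho$ is the largest correlation that Condition 1(b) permits between linear combinations of two disjoint sets of variants. Note that $\log(1/\lambda)=\operatorname{arccosh}(1/\rho)$ and $\log R=\operatorname{arccosh}(q^{-1/2})$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c,C,K$ and on quantities declared to be fixed.

## 3 Estimation using reweighted LD walks

### 3.1 Estimators of the causal parameters

For $V,W\in\{X,Z\}$, let
$$Q_{VW}=\gamma_V^Tf(\Sigma_V)f(\Sigma_W)\gamma_W .$$
The ratio $Q_{XZ}/(Q_{XX}Q_{ZZ})^{1/2}$ equals $\varphi$ for $f(x)=x^{-1}$ and $\varphi^*$ for $f(x)=x^{-1/2}$. In the second case, $Q_{XX}$ and $Q_{ZZ}$ are the heritabilities.

Put $A_V=\{(C+c)I-2\Sigma_V\}/(C-c)$, so that $\|A_V\|\le1$. Let $U_m$ be the Chebyshev polynomials of the second kind. For both choices of $f$, Appendix A.3 gives known coefficients $a_m$ such that
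$$f(\Sigma_V)=\sum_{m\ge0}a_mU_m(A_V),\qquad 0\le a_m\lesssim\lambda^m. \tag{1}$$
It therefore suffices to estimate the moments $\mu_{ij}=\gamma_V^TU_i(A_V)U_j(A_W)\gamma_W$.

**Correction for untyped variants.** An entry of a matrix product is a sum over walks through the variants. We keep the walks that are fully typed and divide each by its probability of being typed. For a formal product $A_r\cdots A_1$, define
$$\big([A_r\cdots A_1]_S\big)_{j_rj_0}=\sum_{j_1,\ldots,j_{r-1}}(A_r)_{j_rj_{r-1}}\cdots(A_1)_{j_1j_0}\prod_{j\in\{j_0,\ldots,j_r\}}\frac{\xi_j}{q}. \tag{2}$$
A variant visited several times appears once in the last product. Set $[I]_S=\operatorname{diag}(\xi_j/q)$ and extend linearly to formal polynomials. Then $[M]_S$ uses only typed entries, and its average over the array is $M$.

**Correction for finite samples.** Given $(i,j)$, let $h=i+j+2$. Take $h$ disjoint batches of $n'=\lfloor n_z/h\rfloor$ individuals, $i+1$ from study $V$ and $j+1$ from study $W$. Two batches give sample averages $\widehat\gamma_V$ and $\widehat\gamma_W$ of genotype times trait. Each remaining batch gives an unbiased estimate of $A_V$ or $A_W$ from the blockwise sample second moments.

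For independent estimates $\widehat A_1,\widehat A_2,\ldots$ of one matrix, set
$$\widehat U_{-1}=0,\qquad \widehat U_0=I,\qquad \widehat U_m=2\widehat A_m\widehat U_{m-1}-\widehat U_{m-2}.$$
With a superscript marking the study, our estimators are
$$\widehat\mu_{ij}=\widehat\gamma_V^T\big[\widehat U_i^V\widehat U_j^W\big]_S\,\widehat\gamma_W,\qquad \widehat Q_{VW}=\sum_{i+j\le k}a_ia_j\widehat\mu_{ij}. \tag{3}$$
All batches within one $\widehat\mu_{ij}$ are distinct, also when $V=W$. We estimate a correlation by the corresponding ratio, after truncating $\widehat Q_{XX}$ and $\widehat Q_{ZZ}$ below at $\min(1,C^{-1})/K$.

**Theorem 1.** *Suppose that Conditions 1–3 hold with $c>0$, and let $t=\log N/\{2\log\max(R,1/\lambda)\}$. There is a choice of $k=O(\log N)$ for which the estimator of each $\psi\in\{\varphi,\varphi^*,h_\beta^2,h_\alpha^2\}$ satisfies*
$$\mathrm E|\widehat\psi-\psi|\lesssim(t+1)^6\lambda^t=(t+1)^6N^{-\theta},\qquad \theta=\frac12\min\Big\{1,\frac{\operatorname{arccosh}(1/\rho)}{\operatorname{arccosh}(q^{-1/2})}\Big\}.$$
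*For fixed $q>\rho^2$, the bound improves to $\mathrm E|\widehat\psi-\psi|\lesssim N^{-1/2}$.*

Any fixed genotyped fraction thus gives a polynomial rate. Consistency persists when $q\to0$ more slowly than every power of $N$. In that case the expected variance explained by the array is at most $q\|\gamma_Z\|^2/c\to0$, so nearly all of the heritability being estimated is missing from the array.

The estimator has a simple interpretation. Thin the array by keeping each marker with probability $s$, and compute the unweighted version of $\widehat\mu_{ij}$ on the markers that remain. Its average over thinnings is a polynomial in $s$, and $\widehat\mu_{ij}$ is the value of that polynomial at $s=1/q$.

### 3.2 Stability of the extrapolation

The walks in (2) overlap and cancel, so bounding them one at a time gives a variance that grows with the block size. The following inequality avoids this loss. Let $\mathcal E_q\subset\mathbb C$ be the filled ellipse with foci $\pm1$ and major semi-axis $q^{-1/2}$.

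**Proposition 1.** *For every symmetric matrix $A$ of any dimension with $\|A\|\le1$, every polynomial $F$ and every vector $g$,*
$$\mathrm E\big\|[F(A)]_S\,g\big\|^2\le\frac6q\,\max_{w\in\mathcal E_q}|F(w)|^2\,\|g\|^2 .$$

Random genotyping therefore enlarges the relevant spectrum from $[-1,1]$ to $\mathcal E_q$. As a function of $A_V$, the matrix $f(\Sigma_V)$ is singular at $1/\rho$. This point lies outside the ellipse exactly when $q>\rho^2$.

## 4 Array density in trans-ancestry analysis

The lower bounds in this section hold for every $n$. They also hold if the LD among the typed variants is known exactly in both populations. Define
$$t_0=\frac{\log N}{\log(1/q)}.$$

### 4.1 The threshold for consistency

**Theorem 2.** *Let $c>0$, fix $q_0<1$, and suppose that $q\le q_0$. There is a constant $K_1$ such that, whenever $b\ge K_1(t_0+1)$,*
$$\mathcal R(\psi)\gtrsim(t_0+1)^{-K_1}\lambda^{t_0},\qquad \psi\in\{\varphi,\varphi^*,h_\alpha^2\}.$$
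*Consequently:*

*(a) Along any sequence with $b\to\infty$, we have $\mathcal R(\psi)\to0$ if and only if $t_0\to\infty$.*

*(b) If $q\to0$, $t_0\to\infty$ and $b\ge K_1(t_0+1)$, then $\mathcal R(\psi)=\lambda^{(1+o(1))t_0}$.*

The estimator (3) is thus consistent whenever any estimator is, and it has the optimal exponent for sparse arrays. Enlarging the Population-I GWAS does not move the threshold.

### 4.2 The threshold for the parametric rate

Now suppose that $n_z\ge L\sqrt b$, so that $N=L$. For large blocks, this includes the regime of Zhao, Yang and Zhu (2022), where both sample sizes are proportional to the number of markers, here about $qLb$.

**Theorem 3.** *Let $c>0$ and fix $q\in(0,1)$. Suppose that $L\to\infty$, $b/\log L\to\infty$ and $n_z\ge L\sqrt b$. For each $\psi\in\{\varphi,\varphi^*,h_\alpha^2\}$:*

*(a) If $q>\rho^2$, then $\mathcal R(\psi)\asymp L^{-1/2}$. If $q=\rho^2$, then $\mathcal R(\psi)=L^{-1/2+o(1)}$.*

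*(b) If $q<\rho^2$, there is $\delta=\delta(q,c,C)>0$ such that $\mathcal R(\psi)\gtrsim L^{-1/2+\delta}$.*

The critical genotyped fraction is therefore the largest squared correlation allowed by LD. For example, if $C/c=4$, any fraction above 36% gives the parametric rate. At 5%, the optimal exponent lies between about 0.25 and 0.37.

### 4.3 Perfect LD

Sequence data contain perfectly correlated variants, which corresponds to $c=0$. The correlation $\varphi$ is then not identified even by complete genotyping. The parameters $\varphi^*$ and $h_\alpha^2$ remain identified, and a random array still estimates them.

**Theorem 4.** *Let $c=0$, fix $q_0<1$, and suppose that $q\le q_0$. Then*
$$\mathcal R(\varphi^*)\lesssim\frac1{t_0+1},\qquad \mathcal R(h_\alpha^2)\lesssim\frac1{(t_0+1)^2}.$$
*Both bounds are sharp up to constants if $n_z\ge L\sqrt b$ and $b\ge K_1(t_0+1)$ for a sufficiently large constant $K_1$.*

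## 5 Discussion

A random array separates differences in causal effects from differences in tagging, without sequence data or a distributional model for the effects. The reason is that a polygenic trait supplies many blocks. Although no block need be fully typed, the array reveals a representative sample of the short walks across the genome, and these determine the whole-genome parameters to increasing accuracy.

The results have several limitations. Commercial arrays are designed for tagging, so applying (3) to them requires treating their content as a probability sample. Our bounds are worst-case, the rates are slow under strong LD, and we have not studied finite-sample performance. The construction for Theorem 3(b) uses the fact that the number of untyped variants is unknown, whereas the other lower bounds have fixed block sizes. Finally, for fixed $q<\rho^2$ we show that the optimal exponent lies strictly between $0$ and $1/2$, but we do not determine its value.

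## Appendix: main proofs

Throughout, $\tau=(1-q)/q$. The ellipse $\mathcal E_q$ has semi-axes $\sqrt{1+\tau}$ and $\sqrt\tau$, whose sum is $R$. Also $q^{-1}\le R^2\le4/q$.

### A.1 Proof of Proposition 1

Let $\mathcal H$ be the Hilbert space of $\mathbb C^P$-valued functions of $\xi$, with $\langle v,w\rangle=\mathrm E_\xi v^*w$. Let $\mathcal H_0$ be the subspace in which, for every $j$, the coordinate $v_j$ does not depend on $\xi_j$. The orthogonal projection $\mathsf P$ onto $\mathcal H_0$ averages the $j$th coordinate over $\xi_j$. For $v\in\mathcal H_0$, put
$$(\mathsf Dv)_j=\xi_jv_j/q,\qquad \mathcal L(A)v=\mathsf PA\mathsf Dv .$$
Then $\|\mathsf Dv\|^2=\|v\|^2/q$, and the operator $\mathcal L(A)$ on $\mathcal H_0$ is linear in $A$.

For a deterministic vector $g$,
$$[A_r\cdots A_1]_S\,g=\mathsf D\,\mathcal L(A_r)\cdots\mathcal L(A_1)g. \tag{4}$$
This follows by induction on $r$. Multiplication by $A_r$ extends each walk to a new endpoint $j$. The projection $\mathsf P$ removes the factor $\xi_j/q$ if it is already present, and $\mathsf D$ then inserts it once.

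Let $v\in\mathcal H_0$ be a unit vector. We have $\mathsf Dv=v+\sqrt\tau\,w$, where $w_j=(\xi_j-q)v_j/\sqrt{q(1-q)}$. The vector $w$ has norm one and is orthogonal to $v$. Hence
$$\langle v,\mathcal L(A)v\rangle=s_1+\sqrt\tau\,s_2,\qquad s_1=\langle Av,v\rangle\in\mathbb R,\quad s_2=\langle Av,w\rangle .$$
Bessel's inequality gives $s_1^2+|s_2|^2\le1$. For every angle $\vartheta$, therefore,
$$\operatorname{Re}\{e^{-\mathrm i\vartheta}\langle v,\mathcal L(A)v\rangle\}\le s_1\cos\vartheta+\sqrt\tau\,|s_2|\le(\cos^2\vartheta+\tau)^{1/2}.$$
The right side is the support function of $\mathcal E_q$. Thus the numerical range of $\mathcal L(A)$ lies in $\mathcal E_q$.

Crouzeix and Palencia (2017) proved that, for any operator $B$ on a finite-dimensional complex Hilbert space and any polynomial $F$,
$$\|F(B)\|\le(1+\sqrt2)\max_{\|v\|=1}|F(\langle v,Bv\rangle)|.$$
Since $(1+\sqrt2)^2<6$, the proposition follows from (4). ∎

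Every point of $\mathcal E_q$ equals $(w+w^{-1})/2$ with $1\le|w|\le R$. There $U_m=\sum_{r=0}^mw^{m-2r}$. We have therefore also proved
$$\|U_m(\mathcal L(A))\|^2\le6(m+1)^2R^{2m}. \tag{5}$$

### A.2 Variance of the moment estimators

**Lemma 1.** *Let $c\ge0$ and $h=i+j+2$. There is a constant $\epsilon_1>0$ such that, if $h^4b/n_z\le\epsilon_1$, then $\widehat\mu_{ij}$ is unbiased for $\mu_{ij}$ and*
$$\operatorname{Var}(\widehat\mu_{ij})\lesssim h^8R^{2(i+j+1)}/N .$$

*Proof.* We regard the batch estimates as defined on all $P$ variants, although only typed entries enter (3). Averaging first over the array and then over the independent batches shows unbiasedness.

*Step 1: one batch.* We have $n'\ge n_z/(2h)$. Condition 1(c) gives $\operatorname{Cov}(\widehat\gamma)\preceq(K/n')I$. For deterministic $u,v$, the Minkowski and Cauchy–Schwarz inequalities give
$$\mathrm E\Big(\sum_\ell u_\ell^T\mathbf x_\ell\,\mathbf x_\ell^Tv_\ell\Big)^2\le K\Big(\sum_\ell\|u_\ell\|\|v_\ell\|\Big)^2\le K\|u\|^2\|v\|^2 .$$
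Hence $\Delta=\widehat A-A$ satisfies
$$\mathrm E(u^T\Delta v)^2\lesssim\frac{\|u\|^2\|v\|^2}{n'},\qquad \mathrm E\|\Delta v\|^2\le\eta^2\|v\|^2\quad\text{with }\eta^2\lesssim\frac b{n'}. \tag{6}$$
The second bound follows by applying the first to coordinate vectors within each block. Choose $\epsilon_1$ so that $48\eta^2h^3\le1$.

*Step 2: the recursion.* Let $B=\mathcal L(A)$. Start from $v_{-1}=0$ and $v_0\in\mathcal H_0$, and set $v_m=2\mathcal L(\widehat A_m)v_{m-1}-v_{m-2}$. Then
$$v_m=U_m(B)v_0+2\sum_{r=1}^mU_{m-r}(B)\,\mathcal L(\Delta_r)v_{r-1}. \tag{7}$$
The summands are martingale differences in $r$. By (6),
$$\mathrm E\|\mathcal L(\Delta_r)v_{r-1}\|^2\le\eta^2R^2\,\mathrm E\|v_{r-1}\|^2 .$$
Write $\mathrm E\|v_m\|^2=w_m(m+1)^2R^{2m}\|v_0\|^2$. Equations (5) and (7) give $w_m\le6+24\eta^2\sum_{r=1}^mr^2w_{r-1}$. By induction, $w_m\le12$ for $m\le h$.

Let $M=[\widehat U_i^V\widehat U_j^W]_S$. Applying this bound twice and using (4), we obtain
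$$\mathrm E\|Mg\|^2\le H^2\|g\|^2,\qquad H^2=144\,h^4R^{2(i+j+1)}. \tag{8}$$
The same bound holds for $M^T$. Indeed, $\widehat U_m$ is the sum over all ways of deleting disjoint adjacent pairs from the product $(2\widehat A_m)\cdots(2\widehat A_1)$, with a factor $-1$ for each deleted pair. Transposition therefore only reverses the order of the batches and of the two factors.

The same induction applies with $A$ in place of $B$ and $1$ in place of $R$. Together with (7) and the first bound in (6), it gives
$$\mathrm E\|\widehat U_mv\|^2\lesssim h^2\|v\|^2,\qquad \mathrm E\big[u^T\{\widehat U_m-U_m(A)\}v\big]^2\lesssim\frac{h^5\|u\|^2\|v\|^2}{n'}. \tag{9}$$

*Step 3: the variance.* Decompose
$$\widehat\mu_{ij}=\gamma_V^TM\gamma_W+(\widehat\gamma_V-\gamma_V)^TM\widehat\gamma_W+\gamma_V^TM(\widehat\gamma_W-\gamma_W).$$
We have $\mathrm E\|\widehat\gamma_W\|^2\lesssim1+Lb/n'$. By independence and (8), the last two terms have second moments $\lesssim H^2(1/n'+Lb/n'^2)$.

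Given all batches, the first term is a sum of independent block contributions. Its expected conditional variance is at most
$$H^2\sum_\ell\|\gamma_{V,\ell}\|^2\|\gamma_{W,\ell}\|^2\lesssim H^2/L .$$
Its conditional mean is $\gamma_V^T\widehat U_i^V\widehat U_j^W\gamma_W$. Replacing the two factors by their means one at a time and using (9) shows that this has variance $\lesssim h^7/n'$.

Finally, $1/n_z\le(1/L+L/n_z^2)/2\le1/N$. Adding the bounds proves the lemma. ∎

Since $b^2\le KLb\le Kn_z^2/N$, the hypothesis of Lemma 1 holds for all $h=O(\log N)$ once $N$ exceeds a constant.

### A.3 Proof of Theorem 1

Put $s=(\sqrt C+\sqrt c)^2/4$. Then $\Sigma_V=s\{(1+\lambda^2)I-2\lambda A_V\}$, and the Chebyshev generating function gives
$$\Sigma_V^{-1}=s^{-1}\sum_{m\ge0}\lambda^mU_m(A_V).$$
The same formula applies to $\Sigma_V+x^2I$, with $A_V$ unchanged and with constants $\lambda_x\le\lambda$ and $s_x\ge c+x^2$. Now use
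$$\Sigma^{-1/2}=\frac2\pi\int_0^\infty(\Sigma+x^2I)^{-1}dx. \tag{10}$$
It gives the coefficients $a_m=(2/\pi)\int_0^\infty s_x^{-1}\lambda_x^m\,dx\le c^{-1/2}\lambda^m$. This proves (1).

If $t<1$ or $N$ is below a constant, the claimed bounds are of constant order, and we take the estimator to be zero. Otherwise, use $|\mu_{ij}|\lesssim(i+1)(j+1)$ for the omitted terms and Lemma 1 for the others:
$$\mathrm E|\widehat Q_{VW}-Q_{VW}|\lesssim(k+2)^3\lambda^k+\frac R{\sqrt N}\sum_{m=0}^k(m+2)^5(\lambda R)^m. \tag{11}$$

Let $R_*=\max(R,1/\lambda)$ and $k=\lfloor t\rfloor-1$. For $m\le k$,
$$R(\lambda R)^m\le\lambda^kR_*^{k+1}\le\lambda^k\sqrt N .$$
Hence (11) is $\lesssim(t+1)^6\lambda^t$.

For fixed $q>\rho^2$, we have $\lambda R<1$ and take $k=\lceil2t\rceil$. The sum in (11) is bounded and $\lambda^k\le1/N$, so (11) is $\lesssim N^{-1/2}$.

The true $Q_{VW}$ are bounded, and $Q_{XX},Q_{ZZ}$ are at least the truncation level. The error of each ratio is therefore at most a constant times the sum of the three errors. ∎

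### A.4 A common construction for the lower bounds

We use Le Cam's method in the following form. Suppose that two priors give data laws within total variation $1/2$. Suppose also that there are two sets at distance $\delta'$ that contain $\psi$ with probability at least $0.9$ under the respective priors. Then $\mathcal R(\psi)\gtrsim\delta'$.

All models below are jointly Gaussian. Put $\bar c=(c+C)/2$ and $\Sigma_X=\bar cI$. Each block contains an *anchor* variant of variance $\bar c$. The anchor is uncorrelated with the other variants and has effect $a/\sqrt L$ in both populations. On the remaining variants we specify $\Sigma_Z$, $\gamma_Z$ and $\beta$, and we put $\alpha=\Sigma_Z^{-1}\gamma_Z$.

In every construction, $\|\beta_\ell\|^2+\|\alpha_\ell\|^2$ is at most $a^2/L$ times a constant depending only on $c,C$. Fix $a=a(c,C)>0$ so that both heritabilities are at most $1/4$. Choose the error variances so that both traits have variance one. Conditions 1 and 2 then hold. Given $S$, the law of the data depends only on the entries of $\Sigma_Z,\gamma_Z,\beta$ whose indices are all typed. We call these entries *visible*.

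Let $D_r$ be the contribution of the non-anchor variants to $\gamma_Z^T\Sigma_Z^{-r}\gamma_Z$. If $\beta$ vanishes off the anchors, then
$$h_\alpha^2=\bar ca^2+D_1,\qquad \varphi^*=\Big(1+\frac{D_1}{\bar ca^2}\Big)^{-1/2},\qquad \varphi=\Big(1+\frac{D_2}{a^2}\Big)^{-1/2}. \tag{12}$$
Because $D_1$ and $D_2$ are bounded, a gap in either gives a gap of the same order in the corresponding targets.

Put $d_0=(C-c)/4$. Let $\Gamma_m$ be the $m\times m$ tridiagonal matrix with diagonal $\bar c$ and off-diagonal $-d_0$. Its eigenvalues lie in $(c,C)$. The Neumann series shows that $(\Gamma_m+x^2I)^{-1}$ has nonnegative entries, and Cramer's rule gives
$$\{(\Gamma_m+x^2I)^{-1}\}_{1j}=\frac{U_{m-j}(u)}{d_0\,U_m(u)},\qquad u=\frac{\bar c+x^2}{2d_0}. \tag{13}$$

### A.5 Proof of Theorem 2

Let $k\ge2$ be the least integer with $kNq^k\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. Since $q\le q_0$, we have $k\le t_0+O(\log(t_0+2))$. In particular, $b\ge2k$ if $K_1$ is large.

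*The priors.* Place $M$ mutually uncorrelated paths of $k$ variants in the genome, equally many in each block. Take $M=L$ if $N=L$. Otherwise take $M=L\lfloor(b-1)/k\rfloor\ge Lb/(2k)$.

Each path carries signs $s_0,\ldots,s_k$. Its covariance matrix in Population II is $\Gamma_k$, with the entries linking $j$ and $j+1$ multiplied by $s_j$. On the path,
$$\gamma_Z=aM^{-1/2}(s_0e_1+s_ke_k),\qquad\beta=0.$$
Under the prior $\pm$, the signs are uniform subject to $s_0s_1\cdots s_k=\pm1$, independently across paths.

Conjugating by a diagonal sign matrix gives
$$D_r=2a^2\{(\Gamma_k^{-r})_{11}\pm(\Gamma_k^{-r})_{1k}\}.$$
Since $U_k(1/\rho)\le\lambda^{-k}/(1-\lambda^2)$, equation (13) gives $(\Gamma_k^{-1})_{1k}\gtrsim\lambda^k$. By nonnegativity,
$$(\Gamma_k^{-2})_{1k}\ge(\Gamma_k^{-1})_{11}(\Gamma_k^{-1})_{1k}\gtrsim\lambda^k .$$
By (12), all three targets differ by $\gtrsim\lambda^k$ between the priors.

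*Indistinguishability.* Call a path complete if all its variants are typed. An incomplete path has an invisible sign, so its visible signs are independent and uniform under both priors. If $N=L$, a complete path exists with probability at most $Lq^k\le\epsilon_0$, and this bounds the total variation.

Now suppose that $N<L$. Reveal $S$ and all visible signs except $s_0,s_k$ on the complete paths. The revealed information has the same law under both priors. Let $m$ be the number of complete paths. Conditionally, $\gamma_Z$ on each complete path is a fixed vector times an independent uniform sign $\zeta_i$.

Compare each conditional mixture with the reference law in which $\gamma_Z$ is zero on the complete paths. This law does not depend on the prior. Whiten the genotypes on the complete paths. Replace $y_z$ by its standardized residual from the population regression on the other typed variants; the residual variance is at least $3/4$. Let $u_\zeta$ be the covariance vector between the whitened genotypes and this residual. For an independent copy $\zeta'$,
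$$T:=u_\zeta^Tu_{\zeta'}=w\sum_{i=1}^m\zeta_i\zeta_i',\qquad 0\le w\le\frac1{2M},$$
because each path explains the same variance, at most $1/(4M)$.

For one individual, a Gaussian integral shows that the product of the two likelihood ratios has mean $(1-T)^{-1}$ under the reference law. Since $|T|\le1/2$ and $\mathrm Ee^{2n_zT}\ge1$,
$$\chi^2=\mathrm E(1-T)^{-n_z}-1\le\mathrm E(e^{2n_zT}-1)_+\le(\mathrm Ee^{4n_zT}-1)^{1/2}\le\big(e^{2n_z^2m/M^2}-1\big)^{1/2}.$$
Moreover, $\mathrm E(n_z^2m/M^2)=n_z^2q^k/M\le2kNq^k\le2\epsilon_0$. By Markov's inequality, the total variation between the two mixtures is at most $1/2$ when $\epsilon_0$ is small. Thus $\mathcal R(\psi)\gtrsim\lambda^k$, which gives the stated bound.

For $q\le q_0$, the quantity $t$ in Theorem 1 satisfies $t\asymp t_0$, and $t/t_0\to1$ as $q\to0$. Part (b) follows from the two bounds. Part (a) follows from Theorem 1 and from the lower bound along any subsequence on which $t_0$ is bounded. ∎

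### A.6 Proof of Theorem 3

**Part (a).** The upper bounds follow from Theorem 1. For the lower bound, add to each block one uncorrelated variant of variance $\bar c$. Give it effects $\beta=0$ and $\alpha=a\zeta_\ell/\sqrt L$, where the $\zeta_\ell$ are i.i.d. Bernoulli$(1/2)$.

With probability tending to one, at least $(1-q)L/2$ of these variants are untyped. Their $\zeta_\ell$ remain independent and fair given the data and the other $\zeta_\ell$. By (12), each target is a function of $L^{-1}\sum_\ell\zeta_\ell$ with derivative bounded away from zero. Binomial anti-concentration gives $\mathcal R(\psi)\gtrsim L^{-1/2}$.

**Part (b).** The inequality $q<\rho^2$ is equivalent to $\tau(C-c)^2/(4cC)>1$. Choose $c<c'<C'<C$ such that $\kappa=C'/c'$ satisfies
$$\tau(\kappa-1)^2/(4\kappa)>1.$$
Put $\varepsilon=\min\{1,\ 1/C'-1/C,\ 1/c-1/c'\}$.

*Step 1: a precision matrix with many induced paths.* For a large integer $d$, let $r=\lfloor d/(\kappa+1)\rfloor$ and $u=d^{-1/2}(1,\ldots,1)^T$. On the exterior power $\bigwedge^r\mathbb R^d$, let $\Pi$ be contraction with $u$ followed by exterior multiplication by $u$. This is the orthogonal projection onto $u\wedge\bigwedge^{r-1}\mathbb R^d$.

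Index the standard basis by the $r$-subsets of $\{1,\ldots,d\}$. The diagonal entries of $\Pi$ equal $r/d$. An off-diagonal entry equals $\pm1/d$ if the two subsets differ by one exchange, and zero otherwise. The graph of $\Pi$ is thus the Johnson graph, of degree $D=r(d-r)$. In this graph, adjacent vertices have $d-2$ common neighbours, and distinct nonadjacent vertices have at most four.

Set $\Omega_0=\{I+(\kappa-1)\Pi\}/C'$, which has eigenvalues $1/C'$ and $1/c'$. The ratio of the modulus of a nonzero off-diagonal entry to a diagonal entry is
$$w=\frac{\kappa-1}{d+(\kappa-1)r},\qquad\text{and}\qquad Dw^2\to\frac{(\kappa-1)^2}{4\kappa}\quad(d\to\infty).$$

Let $l=\lfloor d^{3/2}\rfloor$. By the counts of common neighbours, an induced path with fewer than $l$ edges has at least $D-d-4l$ extensions by one vertex that remain induced. The graph has at most $2^d$ vertices. Hence some two distinct vertices, an *entrance* and an *exit*, are joined by
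$$J\ge2^{-d}(D-d-4l)^l$$
induced paths with $l$ edges. These paths have distinct vertex sets.

Put $\omega=\varepsilon cw^l$. Since $l/d\to\infty$,
$$\Lambda^2:=J\tau^{l+1}\omega^2\ge2^{-d}\tau\varepsilon^2c^2\{\tau(D-d-4l)w^2\}^l\to\infty .$$
Fix $d$ so that $\Lambda>1$.

Take $m$ copies of $\Omega_0$, and join the exit of each to the entrance of the next by a symmetric entry $\varepsilon$. The new entries form a matching, so the resulting matrix $\Omega$ has spectrum in $[1/C,1/c]$. Let $\mathcal V$ be its index set and put $\Sigma=\Omega^{-1}$. Let $v_1$ be the first entrance and $v_2$ the last exit. Concatenation gives a family $\mathcal T$ of $J^m$ induced paths from $v_1$ to $v_2$, each with $m(l+1)$ vertices.

*Step 2: deleting variants along a path.* Let $g_1,g_2$ be the columns of $\Sigma$ indexed by $v_1,v_2$. For $G\subset\mathcal V$, put
$$F(G)=g_{1,G}^T(\Sigma_{GG})^{-1}g_{2,G}.$$
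The Schur complement formula gives, for $O\subset\mathcal V$,
$$F(\mathcal V\setminus O)=\Sigma_{v_1v_2}-\mathbf 1\{v_1,v_2\in O\}\,\{(\Omega_{OO})^{-1}\}_{v_1v_2}.$$
Suppose that $O$ is a proper subset of some $T\in\mathcal T$. Then $O$ either misses an endpoint or contains no path between the endpoints, so the last term vanishes. Therefore
$$\delta_T:=\sum_{O\subset T}(-1)^{|O|}F(\mathcal V\setminus O)=\pm\{(\Omega_{TT})^{-1}\}_{v_1v_2}.$$

The matrix $\Omega_{TT}$ is tridiagonal. By Cramer's rule, $|\delta_T|$ is the product of the moduli of its superdiagonal entries divided by its determinant. Hadamard's inequality bounds the determinant by the product of the diagonal entries, each of which is at most $1/c$. Thus
$$|\delta_T|\ge\varepsilon^{m-1}(cw^l)^m\ge\omega^m .$$

*Step 3: the priors.* Write $\mathbf 1_G$ for the point mass at $G$. Define a signed measure on subsets of $\mathcal V$ by
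$$\sigma=\eta\sum_{T\in\mathcal T}\operatorname{sign}(\delta_T)\sum_{O\subset T}(-1)^{|O|}\mathbf 1_{\mathcal V\setminus O},\qquad \eta=\frac{(\tau^{l+1}/J)^{m/2}}{4\sqrt L}.$$
Put $\Lambda_1=\max\{2,\ 2^{l+1}(J\tau^{l+1})^{1/2}\}$ and take $m=\lfloor\log L/(2\log\Lambda_1)\rfloor$. Then
$$\|\sigma\|_1\le\frac{\Lambda_1^m}{4\sqrt L}\le\frac14,\qquad \int F\,d\sigma\ge\frac{\Lambda^m}{4\sqrt L}\gtrsim L^{-1/2+\delta},\qquad \delta=\frac{\log\Lambda}{2\log\Lambda_1}. \tag{14}$$

Let $\nu_0=|\sigma|+(1-\|\sigma\|_1)\mathbf 1_{\mathcal V}$. Define two probability measures by
$$\nu_\pm(G,\zeta)=\tfrac12\{\nu_0(G)\pm\zeta\sigma(G)\},\qquad\zeta\in\{-1,1\}.$$
Independently for each block, draw $(G,\zeta)$ from $\nu_\pm$. The block consists of its anchor and the variants in $G$, whose covariance matrix in Population II is $\Sigma_{GG}$. Its size is $O(\log L)$, hence eventually at most $b$. On $G$, take
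$$\beta=\frac{a\zeta g_{1,G}}{\sqrt L},\quad\gamma_Z=\frac{a\,g_{2,G}}{\sqrt L}\qquad\text{for the target }\varphi,$$
$$\beta=0,\quad\gamma_Z=\frac{a(g_{2,G}+\zeta g_{1,G})}{\sqrt L}\qquad\text{for the targets }\varphi^*\text{ and }h_\alpha^2 .$$

In the first case, $G$ contributes $a^2\zeta F(G)/L$ to $\beta^T\alpha$, and its contributions to $\|\beta\|^2$ and $\|\alpha\|^2$ depend only on $G$. In the second case, it contributes to $D_1$ a function of $G$ plus $2a^2\zeta F(G)/L$.

The law of $G$ is $\nu_0$ under both priors, while $\mathrm E_\pm\{\zeta F(G)\}=\pm\int F\,d\sigma$. All block contributions are $O(1/L)$, so their sums fluctuate by $O_P(L^{-1/2})$. By (14), each target lies, with probability tending to one under the respective priors, in two sets at distance $\gtrsim L^{-1/2+\delta}$.

*Step 4: indistinguishability.* Apart from the anchor, the visible entries of a block are determined by $(G\cap S,\zeta)$. Let $\pi$ be the law of a Bernoulli$(q)$ subset of $\mathcal V$. When $G=\mathcal V\setminus O$, the set $G\cap S$ has density $\prod_{j\in O}(1-\xi_j)/(1-q)$ with respect to $\pi$. The image of $\sigma$ therefore has density
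$$\eta\sum_{T\in\mathcal T}\operatorname{sign}(\delta_T)\prod_{j\in T}\frac{\xi_j-q}{1-q}.$$
The products are orthogonal in $L^2(\pi)$ and have squared norms $\tau^{-|T|}$. The squared norm of this density is thus $\eta^2J^m\tau^{-m(l+1)}=1/(16L)$.

The image of $\nu_0$ is at least $3\pi/4$. Hence, under either prior, $(G\cap S,\zeta)$ has $\chi^2$ divergence at most $1/(12L)$ from the law obtained with $G\sim\nu_0$ and an independent uniform sign. For $L$ blocks, the divergence is at most $e^{1/12}-1<0.09$. The two data laws are therefore within total variation $0.3$, and Le Cam's method completes the proof. ∎

### A.7 Proof of Theorem 4

**Upper bounds.** Take $k=\lfloor\epsilon_2t_0\rfloor$, with the constant $\epsilon_2$ so small that $R^{3k}\le N^{1/4}$. We may assume that $t_0$, and hence $N$, exceeds a large constant.

By Jackson's theorem, an even polynomial of degree at most $2k$ approximates $|s|$ on $[-\sqrt C,\sqrt C]$ with error $O(1/k)$. Subtracting its constant term gives a polynomial $f$ of degree less than $k$ with
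$$\sup_{0\le x\le C}|xf(x)-\sqrt x|\lesssim1/k .$$
With this $f$, the quantities $Q_{XZ},Q_{XX},Q_{ZZ}$ are within $O(1/k)$ of the numerator of $\varphi^*$ and the two heritabilities.

For heritability alone, let $T_k$ be the Chebyshev polynomial of the first kind, and put
$$r(x)=\frac{C\{1-T_k(1-2x/C)\}}{2k^2x},\qquad g(x)=\frac{1-r(x)}x .$$
Both are polynomials, because $T_k(1)=1$ and $r(0)=1$. On $[0,C]$ we have $0\le r\le1$ and $|x-x^2g(x)|=xr(x)\le C/k^2$. Thus $\gamma_Z^Tg(\Sigma_Z)\gamma_Z$ is within $O(k^{-2})$ of $h_\alpha^2$.

Markov's inequality for polynomial derivatives shows that $f$ and $g$ are $O(k^2)$ on $[0,C]$. Their coefficients in the basis $U_m(1-2x/C)$ are then also $O(k^2)$, because the $U_m$ are orthonormal for the semicircle law. Estimate each approximating quantity by the corresponding linear combination of the $\widehat\mu_{ij}$. By Lemma 1, its standard deviation is
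$$\lesssim k^{10}R^{2k+1}N^{-1/2}\le k^{10}N^{-1/4}\lesssim k^{-2},$$
since $k\lesssim\log N$. The upper bounds follow.

**Lower bounds.** Now $N=L$. Let $k\ge2$ be the least integer with $Lq^k\le1/2$, so that $k\asymp t_0+1$. For $c=0$, equation (13) gives
$$(\Gamma_m^{-1})_{1j}=\frac{m+1-j}{d_0(m+1)},$$
and hence $\|\Gamma_m^{-1}e_1\|^2\lesssim m$.

For $h_\alpha^2$, use the priors of A.5 with $M=L$, and multiply $\gamma_Z$ on each path by $k^{-1/2}$. The last bound ensures Condition 2. The total variation is at most $Lq^k\le1/2$. The two values of $h_\alpha^2$ differ by $4a^2k^{-1}(\Gamma_k^{-1})_{1k}\asymp k^{-2}$.

For $\varphi^*$, put one path of $3k$ variants in each block. Its covariance matrix is $\Gamma_{3k}$, with signs $s_1,\ldots,s_k$ on the first $k$ links. On the path, take
$$\gamma_Z=\frac{as_0}{\sqrt{kL}}\,e_1,\qquad\beta=\frac a{\sqrt{kL}}\sum_{j=k+1}^{2k}e_j .$$
Draw the signs uniformly subject to $s_0\cdots s_k=\pm1$. One sign is invisible unless the first $k+1$ variants are typed, so the total variation is again at most $1/2$. The heritabilities are the same under both priors, and the numerator of $\varphi^*$ equals
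$$\bar ca^2\pm\frac{\bar c^{1/2}a^2}k\sum_{j=k+1}^{2k}(\Gamma_{3k}^{-1/2})_{1j}.$$

For $0<x\le\sqrt{d_0}/k$, the value $u$ in (13) equals $\cosh\vartheta$ with $0<\vartheta\le1/k$. For $j\le2k$, therefore,
$$\{(\Gamma_{3k}+x^2I)^{-1}\}_{1j}=\frac{\sinh\{(3k+1-j)\vartheta\}}{d_0\sinh\{(3k+1)\vartheta\}}\ge\frac1{d_0\sinh4}.$$
By (10) and nonnegativity, $(\Gamma_{3k}^{-1/2})_{1j}\gtrsim1/k$. The two values of $\varphi^*$ thus differ by $\gtrsim1/k$. ∎
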